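# The reach of non-convex combination algorithms for generalized split equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=a_nx_n+b_nTx_n$ with arbitrary real coefficients, where $T$ is the nonexpansive operator of a generalized split equilibrium problem. For each $\varepsilon\in(0,1)$ we construct one unconstrained problem in $\ell^2$ and one starting point such that no choice with $a_n+b_n=1$, even with nonnegative momentum added, reduces the distance to the solution below $1-\varepsilon$ times its initial value. Here $T$ is a gradient step for a smooth convex function. Without the condition $a_n+b_n=1$, the iteration is universal in exact arithmetic. Started at the origin, it reproduces in $2^N-1$ steps, to any accuracy, the output of any linear scheme that starts there and evaluates $T$ $N$ times. With $m$ stored vectors, $O(m2^{N/m})$ evaluations suffice, and for $N\ge m+3$ some problems require at least a constant times $m2^{N/(2m)}$.

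**2020 Mathematics Subject Classification:** 47H09, 47J26, 65K15, 90C25.

**Keywords:** Split equilibrium problem, non-convex combination, strong convergence, inertial method, limited memory.

## 1. Introduction

For $i=1,2$, let $C_i$ be a nonempty closed convex set in a real Hilbert space $H_i$, let $F_i:C_i\times C_i\to\mathbb R$ be a bifunction, and let $A_i:C_i\to H_i$ be continuous and monotone. Put
$$EP_i=\{z\in C_i: F_i(z,y)+\langle A_iz,y-z\rangle\ge0\ \text{ for all } y\in C_i\}.$$
Given a bounded linear operator $A:H_1\to H_2$, the *generalized split equilibrium problem* asks for a point of
$$\Omega=\{z\in EP_1: Az\in EP_2\}. \tag{1.1}$$
Problems of this type were considered by Moudafi [22], He [16], and Kazmi and Rizvi [18].

In 2017, Wang, Liu and An [27] combined the resolvents of the two problems into the operator
$$T=T_r^{F_1}\big(I-\gamma A^*(I-T_s^{F_2})A\big) \tag{1.2}$$
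and studied the algorithm
$$x_{n+1}=\beta_n(1-\gamma_n)x_n+(1-\beta_n)Tx_n,\qquad \beta_n,\gamma_n\in(0,1). \tag{1.3}$$
Under conditions on the parameters, it converges strongly to the solution of least norm. Their aim was to obtain strong convergence from a *non-convex combination* of $x_n$ and $Tx_n$, in place of a viscosity term or a hybrid projection. Algorithm (1.3) can also be read as a Halpern-type iteration [15] anchored at the origin, so it leaves the underlying question open: what can the recursion
$$x_{n+1}=a_nx_n+b_nTx_n,\qquad a_n,b_n\in\mathbb R, \tag{1.4}$$
achieve, and how much depends on allowing $a_n+b_n\ne1$?

When $a_n+b_n=1$, strong convergence is known to fail for standard parameters. Genel and Lindenstrauss [13] showed this in 1975 for $a_n=b_n=1/2$. Counterexamples followed for the gradient flow [1], the proximal point algorithm [14, 3] and alternating projections [17]. Very recently, counterexamples were found for Cesàro means of firmly nonexpansive iterates [4] and for FISTA [12]. To our knowledge, no earlier example withstands every step-size rule, including long steps, negative steps and rules that use complete knowledge of the problem.

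When $a_n$ and $b_n$ are free, (1.4) contains the two-half-space hybrid method [23] on the whole space, started at the origin. Other methods, such as the shrinking projection method [26], retain all previous evaluations and appear to be beyond the reach of (1.4). Limits on memory are known for linear conjugate gradient methods [11], frugal resolvent splittings [25, 20] and nonsmooth optimization with few bits of storage [21]. Those results concern different models.

In this paper we prove three results.

**(I)** There is a single smooth convex minimization problem in $\ell^2$, viewed as a problem (1.1) with $C_1=H_1$, on which (1.4) with $a_n+b_n=1$ makes almost no progress in norm from a certain starting point, whatever the coefficients. This remains true with arbitrary nonnegative momentum. Thus the same example defeats gradient descent, the heavy-ball method and Nesterov's method for all real step sizes and all nonnegative momentum parameters (Theorem 3.3).

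**(II)** With free coefficients and exact arithmetic, (1.4) can reproduce every linear scheme in $T$ that starts at the origin, however much memory the scheme uses. For a scheme with $N$ evaluations this takes $2^N-1$ steps, and the coefficients do not depend on $T$ (Theorem 3.6). Adaptive methods that read inner products to finite precision are reproduced along a subsequence (Corollary 3.7).

**(III)** For methods that form linear combinations of values of $T$ and store $m$ vectors, the worst-case cost of replacing $N\ge m+3$ evaluations with unlimited memory lies between constant multiples of $m2^{N/(2m)}$ and $m2^{N/m}$ (Theorems 3.6 and 3.8).

In (I), the idea of moving mass through consecutive coordinate planes is Baillon's [1]. Our new ingredient is a second convex function whose subgradients can be chosen exactly orthogonal to the gradient at every point. The proof of (II) uses Bennett's compute–uncompute recursion [6] and the reuse of occupied registers from [5, 8, 10]. We adapt these to Lipschitz maps by separating scales. The lower bound in (III) combines an interval argument from pebbling theory [19] with the usual shift construction for first-order lower bounds [24].

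## 2. Preliminaries

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. Each $F_i$ is assumed to satisfy the conditions of Blum and Oettli [7]: it vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second.

For $r>0$, the *resolvent* $T_r^{F_i}x$ is the point $z\in C_i$ such that
$$F_i(z,y)+\langle A_iz,y-z\rangle+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\text{for all }y\in C_i .$$

**Lemma 2.1** ([9]; see also [22, 27]). *The resolvents exist, are single-valued and firmly nonexpansive, and have fixed point sets $EP_i$. If $\gamma>0$, $\gamma\|A\|^2<2$ and $\Omega\neq\emptyset$, then the operator $T$ in (1.2) is nonexpansive and $\operatorname{Fix}T=\Omega$.*

The semicontinuity assumptions are omitted in [27], but some assumption of this kind is needed. On $[0,1]$, take $F(x,y)=\psi(y)-\psi(x)$, where $\psi(0)=1$ and $\psi=0$ elsewhere. This bifunction has no resolvent at $0$.

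**Lemma 2.2** ([2, Theorem 18.15]). *Let $f$ be a continuous convex function on a Hilbert space and let $L>0$. Then $f$ has an $L$-Lipschitz gradient if and only if $\frac L2\|\cdot\|^2-f$ is convex. In that case $I-\nabla f$ is firmly nonexpansive whenever $L\le1$.*

**Lemma 2.3.** *Fix $r,s,\gamma>0$. Let $T:H\to H$ be firmly nonexpansive, and let $I-T$ be a strict contraction. Then $T$ is the operator (1.2) of a problem (1.1) with $C_1=H_1=H$, Lipschitz $A_1$, and $\Omega=\operatorname{Fix}T$.*

*Proof.* By the contraction principle, $T$ is a bijection with Lipschitz inverse. Put $A_1=r^{-1}(T^{-1}-I)$. Firm nonexpansiveness gives
$$r\langle A_1Tx-A_1Ty,Tx-Ty\rangle=\langle x-y,Tx-Ty\rangle-\|Tx-Ty\|^2\ge0,$$
so $A_1$ is monotone. Take $F_1=0$, $F_2=0$, $A_2=0$, $C_2=H_2$, and any $A$ with $\gamma\|A\|^2<2$. Then $T_r^{F_1}=T$ and $T_s^{F_2}=I$. □

**Definition 2.4.** Let $T:H\to H$.

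(1) A *scheme of length $N$* consists of real numbers $h_{kl}$ $(1\le l<k\le N)$ and $c_1,\dots,c_N$. Applied to $T$, it produces
$$w_k=T\Big(\sum_{l<k}h_{kl}w_l\Big),\qquad k=1,\dots,N, \tag{2.1}$$
and its *output* is $\sum_kc_kw_k$. In particular, $w_1=T0$.

(2) An *$m$-vector run of length $M$* consists of subspaces $V_0=\{0\},V_1,\dots,V_M$ of dimension at most $m$ and points $y_t\in V_{t-1}$ such that
$$V_t\subset V_{t-1}+\mathbb R\,Ty_t,\qquad t=1,\dots,M.$$

Any method that starts at the origin and forms linear combinations of values of $T$ follows some scheme on each given problem. If it keeps only $m$ vectors between evaluations, their spans form an $m$-vector run. A translation-invariant method is covered by placing the origin at its starting point.

## 3. Main Results

We begin with the case $a_n+b_n=1$. The construction rests on two orthogonal logarithmic spirals.

Fix $\sigma\in(0,1)$ and put $\kappa=e^{-\pi/(2\sigma)}$. For $\omega\in[0,\pi/2]$, define
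$$u(\omega)=e^{-\sigma(\pi/2-\omega)}(\cos\omega,\sin\omega),\qquad v(\omega)=e^{-\omega/\sigma}(\sin\omega,-\cos\omega).$$
These vectors are orthogonal and have norm at most one. For $z=(s,t)\in\mathbb R^2$, put
$$\nu(z)=\max_\omega\langle u(\omega),z\rangle,\qquad \varphi(z)=\Big(\max_\omega\langle v(\omega),z\rangle\Big)_+ .$$

**Lemma 3.1.** *The following hold.*

(1) *If $s\ge0$ and $z\ne0$, then both maxima are attained at the same unique point $\omega(z)$. It equals $0$ if $t\le-\sigma s$, and $\pi/2$ if $s\le\sigma t$.*

(2) *We have $\max\{\kappa s_+,t_-\}\le\varphi(z)\le s_++t_-$. If $s\ge0$, then $e^{-\pi\sigma/2}s\le\nu(z)\le s+t_+$.*

(3) *If $s>0$, then $\nabla\varphi(z)=v(\omega(z))$. If $s\le0$ and $t<0$, then $\nabla\varphi(z)=(0,-1)$. At all other points, $\varphi(z)=0$.*

(4) *There is $L>0$ such that $\frac12(\varphi-\tau)_+^2$ has an $L$-Lipschitz gradient for every $\tau\ge0$.*

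*Proof.* Let $\alpha=\arctan\sigma$. For (1), let $\theta\in[-\pi/2,\pi/2]$ be the polar angle of $z$. Up to positive constants, the functions being maximized are
$$e^{\sigma\omega}\cos(\omega-\theta)\quad\text{and}\quad e^{-\omega/\sigma}\sin(\omega-\theta).$$
Both derivatives have the sign of $\sin(\theta+\alpha-\omega)$, and $|\theta+\alpha-\omega|<\pi$. Hence the maximizer is the point of $[0,\pi/2]$ nearest to $\theta+\alpha$. This proves (1).

The lower bounds in (2) follow by taking $\omega=0$ and $\omega=\pi/2$. The upper bounds follow from the signs and sizes of the coordinates of $u$ and $v$.

By (2), $\varphi=t_-$ when $s\le0$. By (1), $\varphi=-t$ when $s\ge0$ and $t\le-\sigma s$. For $s>0$, we have $\varphi>0$ and the maximizer is unique. These facts give (3).

The function $\frac12\varphi^2$ is continuously differentiable. The plane is divided into four closed sectors, on which $\varphi$ equals, respectively,
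$$0,\qquad -t,\qquad \|z\|e^{-(\theta+\alpha)/\sigma}\sin\alpha,\qquad \kappa s.$$
On each sector, the gradient of $\frac12\varphi^2$ is positively homogeneous of degree one and smooth away from the origin. It is therefore Lipschitz on the plane, say with constant $L$. Finally, $\frac12\varphi^2-\frac12(\varphi-\tau)_+^2$ is a nondecreasing convex function of $\varphi\ge0$, so it is convex. Lemma 2.2 now gives (4). □

Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$.

**Lemma 3.2.** *For every $\varepsilon\in(0,1)$, there are a convex function $f:\ell^2\to\mathbb R$ and a positively homogeneous function $\Phi:\ell^2\to[0,\infty)$ with the following properties.*

(1) *$\nabla f$ is $\frac12$-Lipschitz, and $0$ is the only minimizer of $f$.*

(2) *$\Phi(x)\le\|x\|$ for all $x$, and $\Phi(e_1)\ge1-\varepsilon$.*

(3) *For every $x$ there is $p\in\ell^2$ such that*
$$\langle p,\nabla f(x)\rangle=0,\qquad \langle p,x\rangle=\Phi(x),\qquad \langle p,y\rangle\le\Phi(y)\quad\text{for all }y. \tag{3.1}$$

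*Proof.* Choose $\sigma_j\in(0,1)$ with $\exp(-\frac\pi2\sum_j\sigma_j)\ge1-\varepsilon$. Attach the index $j$ to the objects of Lemma 3.1 with $\sigma=\sigma_j$. For $x=(\xi_j)\in\ell^2$, abbreviate $\varphi_j(\xi_j,\xi_{j+1})$ to $\varphi_j(x)$. Choose $\delta_j>0$ successively so small that
$$\sum_j\delta_j^2L_j\le\frac14,\qquad 2\delta_j\sum_{i<j}\frac1{\kappa_i\delta_i}\le\frac{\sigma_{j-1}}3\quad(j\ge2). \tag{3.2}$$

*The function $f$.* Define
$$G_\tau(x)=\frac{\tau^2}2+\frac12\sum_j\big(\delta_j\varphi_j(x)-\tau\big)_+^2,\qquad G(x)=\min_{\tau\ge0}G_\tau(x),$$
and put $f(x)=G(x)+\frac18(\xi_1)_-^2$.

The minimum exists by continuity and coercivity in $\tau$. Joint convexity in $(x,\tau)$ makes $G$ convex, and $0\le G\le\frac18\|\cdot\|^2$ makes it continuous. By Lemma 3.1(4) and (3.2), each $G_\tau$ has a $\frac14$-Lipschitz gradient. Hence
$$\tfrac18\|\cdot\|^2-G=\sup_\tau\big(\tfrac18\|\cdot\|^2-G_\tau\big)$$
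is convex. By Lemma 2.2, $\nabla G$ is $\frac14$-Lipschitz, so $\nabla f$ is $\frac12$-Lipschitz.

We have $f\ge0=f(0)$. If $f(x)=0$, then $\xi_1\ge0$ and every $\varphi_j(x)$ vanishes. Lemma 3.1(2) gives $\xi_j\le0\le\xi_{j+1}$ for all $j$, and thus $x=0$. This proves (1).

Now fix $x$, let $\tau$ attain the minimum, and put $J=\{j:\delta_j\varphi_j(x)>\tau\}$. Since $G\le G_\tau$ with equality at $x$,
$$\nabla f(x)=\sum_{j\in J}\delta_j\big(\delta_j\varphi_j(x)-\tau\big)\nabla\varphi_j(x)-\tfrac14(\xi_1)_-e_1, \tag{3.3}$$
where the series converges in norm.

For every $i$ we have $\tau\ge\delta_i\varphi_i(x)/2$. Otherwise, raising $\tau$ to this value would strictly decrease $\tau^2+(\delta_i\varphi_i(x)-\tau)^2$ and increase no other term. Therefore $\delta_i\varphi_i(x)\le2\delta_j\varphi_j(x)$ whenever $j\in J$. Lemma 3.1(2) and (3.2) then give
$$\sum_{i<j}(\xi_i)_+\le\sum_{i<j}\frac{\varphi_i(x)}{\kappa_i}\le\frac{\sigma_{j-1}}3\varphi_j(x)\qquad(j\in J,\ j\ge2). \tag{3.4}$$

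*The function $\Phi$.* Define nonnegative, positively homogeneous functions by
$$\rho_1(x)=(\xi_1)_+,\qquad \rho_{j+1}(x)=\nu_j(\rho_j(x),\xi_{j+1}).$$
Lemma 3.1(2) gives
$$\rho_{j+1}(x)\ge e^{-\pi\sigma_j/2}\rho_j(x),\qquad \rho_j(x)\le\sum_{i\le j}(\xi_i)_+. \tag{3.5}$$

For the fixed point $x$, set $p_1=e_1$ if $\xi_1>0$, and $p_1=0$ otherwise. Given $p_j$, let $\omega_j$ attain the maximum defining $\nu_j(\rho_j(x),\xi_{j+1})$. Write $u_j(\omega_j)=(u_j',u_j'')$ and put
$$p_{j+1}=u_j'p_j+u_j''e_{j+1}.$$
Since $u_j'\ge0$, induction shows that $p_j\in\operatorname{span}\{e_1,\dots,e_j\}$ and
$$\|p_j\|\le1,\qquad\langle p_j,x\rangle=\rho_j(x),\qquad\langle p_j,y\rangle\le\rho_j(y)\quad\text{for all }y. \tag{3.6}$$

In particular, $\rho_j(x)\le\|x\|$. By (3.5), the bounded sequence $\rho_j(x)\exp(\frac\pi2\sum_{i<j}\sigma_i)$ is nondecreasing. Thus $\Phi(x)=\lim_j\rho_j(x)$ exists for every $x$ and satisfies (2). Let $p$ be a weak cluster point of $(p_j)$. The last two relations in (3.1) follow from (3.6).

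*Orthogonality.* We claim that
$$\langle p_{j+1},\nabla\varphi_j(x)\rangle=0\qquad(j\in J). \tag{3.7}$$
Write $s=\xi_j$ and $t=\xi_{j+1}$, and recall that $\varphi_j(x)>0$.

Suppose first that $t\le-2s_+$. Then $t<0$, $\varphi_j(x)=|t|$ and $\nabla\varphi_j(x)=-e_{j+1}$. By (3.4) and (3.5),
$$\rho_j(x)\le|t|/3+s_+\le|t|.$$
Lemma 3.1(1) gives $\omega_j=0$. Hence $u_j''=0$, and (3.7) holds.

Suppose next that $t>-2s_+$. Since $\varphi_j(x)>0$, we must have $s>0$, and $\varphi_j(x)\le s+t_-\le3s$. If $j\ge2$, then (3.4) and (3.5) give $\rho_{j-1}(x)\le\sigma_{j-1}s$. Thus $\omega_{j-1}=\pi/2$, so that
$$p_j=e_j,\qquad\rho_j(x)=s.$$
These identities also hold when $j=1$. Consequently, in the coordinates $j$ and $j+1$, the vectors $p_{j+1}$ and $\nabla\varphi_j(x)$ are $u_j(\omega)$ and $v_j(\omega)$ with the same $\omega=\omega(s,t)$. They are orthogonal, which proves (3.7).

For $n>j$, the first $j+1$ coordinates of $p_n$ form a multiple of $p_{j+1}$. Therefore $\langle p,\nabla\varphi_j(x)\rangle=0$ for every $j\in J$. If $\xi_1\le0$, then every $p_n$ has first coordinate zero, and so does $p$. Formula (3.3) now gives $\langle p,\nabla f(x)\rangle=0$. □

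**Theorem 3.3.** *Let $\varepsilon\in(0,1)$. There are a problem (1.1) with $C_1=H_1=\ell^2$ and $\Omega=\{0\}$, and a unit vector $x_0$, with the following properties. The operator (1.2) is $T=I-\nabla f$, where $f$ is convex with Lipschitz gradient. Every sequence satisfying*
$$x_{n+1}=x_n+\lambda_n(Tx_n-x_n)+\sum_{k<n}\mu_{nk}(x_n-x_k),\qquad \lambda_n\in\mathbb R,\quad\mu_{nk}\ge0, \tag{3.8}$$
*has $\|x_n\|\ge1-\varepsilon$ for all $n$.*

*Proof.* Take $f$ and $\Phi$ from Lemma 3.2, and put $x_0=e_1$. Lemmas 2.2 and 2.3 provide the problem.

Suppose that $\Phi(x_0)\le\dots\le\Phi(x_n)$, and choose $p$ as in (3.1) for $x=x_n$. Then
$$\Phi(x_{n+1})\ge\langle p,x_{n+1}\rangle\ge\Phi(x_n)+\sum_{k<n}\mu_{nk}\big(\Phi(x_n)-\Phi(x_k)\big)\ge\Phi(x_n).$$
By induction, $\|x_n\|\ge\Phi(x_n)\ge\Phi(e_1)\ge1-\varepsilon$. □

The problem is fixed before the coefficients are chosen, so they may be random or depend on complete knowledge of $f$. Form (3.8) contains Mann's iteration, gradient descent and the heavy-ball method with nonnegative momentum.

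It also contains the methods
$$y_n=x_n+\mu_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n+\lambda_n(Ty_n-y_n),$$
with $\mu_n\ge0$ and $x_{-1}=x_0$: list the $x_n$ and $y_n$ in a single sequence. These include inertial Mann iterations, Nesterov's method and FISTA applied to $f$. The sign condition in (3.8) cannot be dropped, since Halpern's iteration has this form with $\mu_{n0}<0$.

**Corollary 3.4.** *For the problem and starting point of Theorem 3.3, algorithm (1.3) satisfies*
$$(1-\varepsilon)\prod_{k<n}(1-\beta_k\gamma_k)\le\|x_n\|\le\prod_{k<n}(1-\beta_k\gamma_k).$$
*In particular, it converges strongly to the solution if and only if $\sum_n\beta_n\gamma_n=\infty$.*

*Proof.* We have
$$x_{n+1}=(1-\beta_n\gamma_n)x_n-(1-\beta_n)\nabla f(x_n).$$
Thus (3.1) gives $\Phi(x_{n+1})\ge(1-\beta_n\gamma_n)\Phi(x_n)$, which proves the lower bound. The upper bound follows from $\|Tx_n\|\le\|x_n\|$. □

On this example, the error of (1.3) is therefore essentially the product of its shrinking factors. Since the iterates stay in the unit ball, the corollary also holds with $C_1$ and $C_2$ replaced by sufficiently large balls, as required in [27].

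We now remove the restriction on $a_n+b_n$. A *program* is a finite list of instructions acting on $z=(z_1,\dots,z_m)\in H^m$. Each instruction has one of two forms:

* multiply $z$ by a real $m\times m$ matrix;
* evaluate $Tz_i$ for one index $i$, and add real multiples of it to $z_1,\dots,z_m$.

We use the Hilbert norm on $H^m$. The next lemma says that a program can add the output of a scheme to registers that are already occupied.

**Lemma 3.5.** *Let $n$ be a multiple of $m$. Fix $(h_{kl})_{1\le l<k\le n}$, a real $m\times n$ matrix $c$, and $\varepsilon>0$. There is a program with exactly $(2m-1)(2^{n/m}-1)$ evaluations that, for every nonexpansive $T:H\to H$, transforms every $z\in H^m$ into some $z'$ satisfying*
$$\|z'-z-c\mathbf w\|\le\varepsilon(\|z\|+\|T0\|).$$
*Here $\mathbf w=(w_1,\dots,w_n)$ is given by (2.1).*

*Proof.* For $n=0$, use the empty program. Suppose that the lemma holds for $\ell=n-m$, for all matrices and all accuracies.

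Write $c=(c'\ \ c'')$ and $\mathbf w=(\mathbf w',\mathbf w'')$, separating the first $\ell$ indices from the last $m$. Factor $c''=Q\Lambda$, with $Q$ orthogonal and $\Lambda$ lower triangular. Put $h'=(h_{\ell+i,k})_{i\le m,\,k\le\ell}$. For $\lambda\in(0,1]$, consider the following program.

**Step 1.** Multiply the registers by $\lambda Q^{-1}$.

**Step 2.** Use the induction hypothesis, with accuracy $\lambda^2$, to add $h'\mathbf w'$.

**Step 3.** For $i=1,\dots,m-1$, evaluate $Tz_i$ and add $h_{\ell+j,\ell+i}Tz_i$ to each $z_j$ with $j>i$.

**Step 4.** For $i=m,\dots,1$, evaluate $Tz_i$. Subtract $h_{\ell+j,\ell+i}Tz_i$ from each $z_j$ with $j>i$, and add $\lambda\Lambda_{ji}Tz_i$ to each $z_j$ with $j\ge i$.

**Step 5.** Use the induction hypothesis, with accuracy $\lambda^2$, to add $(\lambda Q^{-1}c'-h')\mathbf w'$.

**Step 6.** Multiply the registers by $\lambda^{-1}Q$.

From now on, $z$ denotes the input. Write $O(\lambda^k)$ for a vector of norm at most $K\lambda^k(\|z\|+\|T0\|)$, where $K$ depends only on $m$, $h$ and $c$. Since $\|Ty\|\le\|y\|+\|T0\|$, each $w_k$ is $O(1)$.

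After Step 2, the registers contain
$$\bar z=\lambda Q^{-1}z+h'\mathbf w'+O(\lambda^2).$$
After Step 3, they contain $\hat z$, where
$$\hat z_j=\bar z_j+\sum_{i<j}h_{\ell+j,\ell+i}T\hat z_i.$$
Nonexpansiveness and induction on $j$ give $T\hat z_j=w_{\ell+j}+O(\lambda)$.

When Step 4 reaches the index $i$, the $i$th register still contains $\hat z_i$, because only registers with larger indices have changed. The additions of Step 3 are therefore cancelled exactly. The result is
$$\bar z+\lambda\Lambda\mathbf w''+O(\lambda^2).$$
This vector is $O(1)$, so the error in Step 5 is $O(\lambda^2)$. After Step 5, the registers contain
$$\lambda Q^{-1}(z+c'\mathbf w'+c''\mathbf w'')+O(\lambda^2).$$
Step 6 produces $z+c\mathbf w+O(\lambda)$. A sufficiently small $\lambda$, independent of $T$ and $z$, gives the required accuracy.

The number of evaluations satisfies $E(n)=2E(n-m)+2m-1$ and $E(0)=0$. This gives the stated count. □

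**Theorem 3.6.** *Fix a scheme of length $N$ and $\varepsilon>0$. For a nonexpansive $T:H\to H$, denote its output by $v(T)$.*

(1) *There are real numbers $a_n,b_n$, $0\le n<2^N-1$, such that for every nonexpansive $T$ the iteration (1.4) with $x_0=0$ satisfies*
$$\|x_{2^N-1}-v(T)\|\le\varepsilon\|T0\|.$$

(2) *For every $m\ge1$, there is a program on $m$ vectors, independent of $T$, that starts from zero and produces a vector within $\varepsilon\|T0\|$ of $v(T)$ using*
$$(2m-1)\big(2^{\lceil N/m\rceil}-1\big)$$
*evaluations.*

*Proof.* Pad the scheme with zero coefficients until its length is a multiple of $m$. Apply Lemma 3.5 with $z=0$ and with the output coefficients in the first row of $c$. This proves (2).

For $m=1$, each instruction has the form $z\leftarrow az$ or $z\leftarrow z+bTz$. The initial scalings act on zero. Each evaluation, together with the scalings that follow it, is one step of (1.4). This proves (1). □

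The coefficients of the simulated method need not be fixed in advance. By an *adaptive method* we mean a procedure that does the following at stage $n$. It chooses $h_{n1},\dots,h_{n,n-1}$ and a positive tolerance. It receives the numbers $\langle w_k,w_l\rangle$, $k,l\le n$, to within that tolerance. It then chooses an output $v_n=\sum_{k\le n}c_{nk}w_k$. All choices may be arbitrary functions of the numbers received so far.

**Corollary 3.7.** *Fix an adaptive method and numbers $\varepsilon_n>0$, and put*
$$i_n=1+\sum_{k\le n}(k^2+1)2^k.$$
*There is a rule that chooses $a_n,b_n$ from $\|x_0\|,\dots,\|x_n\|$ alone and has the following property. For every nonexpansive $T$, the iteration (1.4) with $x_0=0$ satisfies*
$$\|x_{i_n}-v_n\|\le\varepsilon_n\qquad(n\ge1)$$
*for the outputs $v_n$ of some execution of the method on $T$.*

*In particular, if $\varepsilon_n\to0$ and that execution converges strongly to a point of $\Omega$, then $(x_{i_n})$ converges strongly to the same point.*

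*Proof.* The first step computes $T0$, so its norm is known. At stage $n$, this norm and the chosen coefficients give bounds for $\|w_1\|,\dots,\|w_n\|$.

One step with $a=b=0$ resets the iterate. By Theorem 3.6(1), another $2^n-1$ steps produce any prescribed combination of $w_1,\dots,w_n$ to any prescribed accuracy. Apply this to the $n^2$ vectors $w_k$ and $w_k\pm w_l$, $l<k\le n$. Their norms determine the required inner products, by polarization, to within the requested tolerance.

Give these numbers to the method, and use a further $2^n$ steps to produce its output to within $\varepsilon_n$. The vectors $w_k$ are defined exactly by (2.1) with the chosen coefficients, so errors do not accumulate between stages. □

Finally, we show that the exponential cost cannot be avoided, even if the aim is only to approach the solution and the problem is known in advance.

**Theorem 3.8.** *Let $m\ge1$, $N\ge m+3$ and $\varepsilon\in(0,1)$, and put*
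$$M=m\,2^{\lfloor(N-m-3)/(2m)\rfloor}.$$
*There is a problem (1.1) with $C_1=H_1=\ell^2$ and $\Omega=\{q\}$, where $\|q\|=1$, whose operator $T$ has the following properties.*

(1) *Some scheme of length $N$ has output exactly $q$.*

(2) *Every $m$-vector run of length $M$ satisfies $\operatorname{dist}(q,V_t)\ge1-\varepsilon$ for all $t\le M$.*

*Proof.* Put $n=N-2$. Choose an orthonormal basis $e_1,\dots,e_{n-1},g_1,g_2,\dots$ of the space, and define $S$ by $Se_l=0$ and $Sg_i=g_{i+1}$. Choose $\varrho\in[\sqrt3/2,1)$ with $\varrho^M\ge1-\varepsilon$. Set
$$q=\sqrt{1-\varrho^2}\sum_{i\ge1}\varrho^{i-1}g_i,\qquad d_k=g_1+\sum_{l<k}\frac{e_l}{k+l}\quad(1\le k\le n).$$
For convenience, also write $e_n=q$.

Every square Cauchy matrix $(1/(k+l))_{k\in K,\,l\in J}$ is nonsingular. Choose $\delta\in(0,1/(4n))$ so small that all such matrices with $K,J\subset\{1,\dots,n\}$ remain nonsingular when each entry changes by at most $\delta$.

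The balls of radius $\delta$ about the $d_k$ are disjoint. Comparison of the $g_1$-coordinates shows that they contain none of $0$, $-g_1$ and $q$. Define
$$Rz=\varrho Sz+\sqrt{1-\varrho^2}\,g_1+\eta\sum_{k=1}^n\big(\delta-\|z-d_k\|\big)_+e_k,\qquad T=\tfrac12(I+R),$$
where $0<\eta<(1-\varrho)/n$. Then $R$ is a strict contraction and $Rq=q$. Hence $T$ is firmly nonexpansive, $I-T$ is a strict contraction, and Lemma 2.3 provides the problem.

To prove (1), note that $Ry=2Ty-y$. Evaluation at $0$ makes $g_1$ available, and evaluation at $-g_1$ then makes $g_2$ available. Since
$$Rd_k=\varrho g_2+\sqrt{1-\varrho^2}\,g_1+\eta\delta e_k,$$
successive evaluations at $d_1,\dots,d_n$ make $e_1,\dots,e_n=q$ available. This uses $N$ evaluations.

For (2), consider an $m$-vector run. Say that step $t$ has *label* $k$ if $\|y_t-d_k\|<\delta$. Each step has at most one label.

*Claim.* If an interval of steps contains $m+1$ distinct labels greater than $j$, then it omits at most $m$ of the labels $1,\dots,j$.

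Otherwise, let $K$ be a set of $m+1$ labels greater than $j$ that occur, and let $J$ be a set of $m+1$ labels at most $j$ that do not. Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_l:l\in J\}$. Throughout the interval we have $PRy_t=0$, and hence $PV_t\subset PV_{t-1}$. All the vectors $Py_t$ from the interval therefore lie in one subspace of dimension at most $m$.

On the other hand, choose one step for each label in $K$. The corresponding vectors $Py_t$ are, up to errors smaller than $\delta$, the rows of the Cauchy matrix indexed by $K$ and $J$. They are linearly independent. This contradiction proves the claim.

Call an interval *$j$-rich* if it contains $m+1$ distinct labels greater than $j$. Its *length* is its last index minus its first. Every $j$-rich interval has length at least $m$.

If $j\ge2m$, the claim shows that a $j$-rich interval contains at least $2m+1$ distinct labels greater than $j-2m$. Split it at the step where the $(m+1)$st of these labels first appears, including that step in both parts. Both parts are $(j-2m)$-rich, and their lengths add up to the original length. By induction, every $j$-rich interval has length at least
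$$m\,2^{\lfloor j/(2m)\rfloor}. \tag{3.9}$$

Suppose that label $n$ occurs at some step $t\le M$. Then the $e_l$-coordinate of $y_t$ is nonzero for every $l<n$, because $1/(n+l)>\delta$. Such a coordinate can be introduced only by a step with label $l$. Thus $[1,t]$ contains all $n$ labels and is $(n-m-1)$-rich. By (3.9), $t-1\ge M$, a contradiction.

Label $n$ therefore does not occur. Induction gives
$$V_t\subset\operatorname{span}\{e_1,\dots,e_{n-1},g_1,\dots,g_t\}\qquad(t\le M).$$
Consequently, $\operatorname{dist}(q,V_t)\ge\varrho^t\ge1-\varepsilon$. □

**Remark 3.9.** In Theorem 3.8 we have $M\ge\frac m8\,2^{N/(2m)}$. Together with Theorem 3.6, this shows that the worst-case cost of restricting memory is polynomial in $N$ exactly when $m$ is at least of order $N/\log N$. A factor of two between the exponents of the upper and lower bounds remains.

**Remark 3.10.** Theorem 3.6 describes what (1.4) can express; it is not a practical algorithm. It uses exact vector arithmetic and extreme rescalings, and Corollary 3.7 controls only the specified subsequence. Theorems 3.3 and 3.8 concern methods built from the single operator $T$, with fixed resolvent parameters. Theorem 3.3 does not cover steps that give positive weight to an earlier iterate, as Ishikawa and extragradient steps do.

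## References

[1] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., **28** (1978), 369–376.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] H.H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal., **56** (2004), 715–738.

[4] H.H. Bauschke and T.T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491 (2026).

[5] M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput., **21** (1992), 54–58.

[6] C.H. Bennett, *Time/space trade-offs for reversible computation*, SIAM J. Comput., **18** (1989), 766–776.

[7] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63** (1994), 123–145.

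[8] H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman, *Computing with a full memory: catalytic space*, Proc. STOC, 2014.

[9] P.L. Combettes and S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6** (2005), 117–136.

[10] J. Cook and I. Mertz, *Tree evaluation is in space $O(\log n\cdot\log\log n)$*, Proc. STOC, 2024.

[11] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., **21** (1984), 352–362.

[12] *FISTA converges only weakly*, preprint, arXiv:2612.10287 (2026).

[13] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), 81–86.

[14] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29** (1991), 403–419.

[15] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

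[16] Z.H. He, *The split equilibrium problem and its convergence algorithms*, J. Inequal. Appl., **2012**, 2012:162.

[17] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[18] K.R. Kazmi and S.H. Rizvi, *Iterative approximation of a common solution of a split equilibrium problem, a variational inequality problem and a fixed point problem*, J. Egyptian Math. Soc., **21** (2013), 44–51.

[19] T. Lengauer and R.E. Tarjan, *Asymptotically tight bounds on time-space trade-offs in a pebble game*, J. ACM, **29** (1982), 1087–1130.

[20] Y. Malitsky and M.K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program., **201** (2023), 231–262.

[21] A. Marsden, V. Sharan, A. Sidford and G. Valiant, *Efficient convex optimization requires superlinear memory*, Proc. COLT, 2022.

[22] A. Moudafi, *Split monotone variational inclusions*, J. Optim. Theory Appl., **150** (2011), 275–283.

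[23] K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl., **279** (2003), 372–379.

[24] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[25] E.K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program., **182** (2020), 233–273.

[26] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341** (2008), 276–286.

[27] S. Wang, X. Liu and Y.S. An, *A new iterative algorithm for generalized split equilibrium problem in Hilbert spaces*, Nonlinear Funct. Anal. Appl., **22** (2017), 911–924.
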